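# Step cancellation and the local minima of wide looped transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether weight tying creates bad local minima in looped models. The gradient of a shared block is a sum over loop steps, and it can vanish by cancellation while every step has a nonzero gradient. We analyse the unregularised risk for compactly supported data and bounded horizons, with no limit on width. For any $C^1$ looped transformer with a tokenwise adapter on the block's input and output, we prove that each step's adapter gradient vanishes separately at every local minimum in the Lipschitz norm. If the adapter sees the whole state and the injected input, and the loss is convex, every such minimum is Bayes-optimal. In the latter setting, for $C^2$ blocks and losses at a fixed horizon, every suboptimal critical point is a strict saddle, provided the Jacobian across the loop is almost surely nonzero. Without this proviso, tying can create spurious local minima in every Hölder norm $C^{1,\alpha}$. The proofs hide timing information in fine oscillations of the latent state.

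## 1 Introduction

Looped transformers gain computational depth by applying one block repeatedly (Dehghani et al., 2018; Fan et al., 2024; Geiping et al., 2025). This also constrains learning, since an update intended for one step acts at all the others.

For *untied* networks of unlimited width, the optimisation landscape is well understood. Bartlett et al. (2018) show that a composition of near-identity maps has no suboptimal critical points in function space under the squared loss. Lu et al. (2020) prove a related result for mean-field residual networks. Both arguments perturb one depth at a time, which weight tying forbids.

**Why step cancellation?** Kaissis et al. (2026) write the gradient of a looped model as $\sum_t\phi_t$, with one term per step, and use it to define Step-Decomposed Influence (SDI). They point out that large terms can cancel. Separately, their experiments lead them to conjecture that looped models keep an implicit step counter.

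These observations are connected. A model with $\sum_t\phi_t=0$ and $\phi_t\ne0$ could improve if it knew which step it was on. It appears to be stuck, because it has no step embedding and may have no unused coordinate. Its states may even have the same distribution at every step. We show that a counter is nevertheless available in the low-order digits of one coordinate, and that an arbitrarily faint version of it lowers the risk.

**Contributions** All results concern the unregularised risk at unlimited width, with compactly supported data and bounded horizons.

- **No cancellation at local minima.** At a Lipschitz-local minimum over tokenwise adapters, every step is separately stationary for the adapter (Theorem 1). For adapters that see the whole state and injection, and convex losses, the minimum is Bayes-optimal (Corollary 1). No rank, contraction or realisability assumption is needed.
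- **Strict saddles.** For such adapters and losses, a fixed horizon and an almost surely nonzero loop Jacobian, every suboptimal critical point of a $C^2$ model has negative curvature (Theorem 2). We give a polynomial bound for well-separated trajectories (Theorem 3) and identify the limits of convergent gradient flows (Corollary 2).
- **Sharpness.** Tying creates suboptimal critical points even near the identity. When the loop Jacobian vanishes, it can also create spurious local minima in $C^{1,\alpha}$ for every $\alpha\in(0,1]$ (Section 4).

## 2 Background

**Looped transformers** An example consists of an initial state $h_0\in\mathbb R^{L\times d}$, an injection vector $e$ (possibly null), a horizon $\tau\in\{1,\dots,T\}$ and a label $y$. Their joint law is arbitrary with compact support, so it may be a population or a finite training set. We write $x=(h_0,e)$. A block $F$ defines
$$h_t=F(h_{t-1},e)\quad(t\ge1),\qquad R(F)=\mathbb E\,\ell(h_\tau,y).$$
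The loss $\ell\ge0$ includes the read-out. Both $F$ and $\ell$ are $C^1$, and $C^2$ whenever we discuss curvature. We call $\ell$ *convex* if it is convex in $h$, as is cross-entropy with a linear read-out.

The *Bayes risk* $R^*$ is the infimum of $\mathbb E\,\ell(f(x,\tau),y)$ over measurable $f$. It bounds the risk of every tied or untied model from below.

**Step-resolved gradients** Let $J_{t,s}=\partial h_t/\partial h_s$, with $J_{s,s}=I$. Define
$$r=\nabla_h\ell(h_\tau,y),\qquad \bar r=\mathbb E[r\mid x,\tau],\qquad \delta_t=J_{\tau,t}^\top r\quad(0\le t\le\tau),$$
and set $\delta_t=0$ for $t>\tau$. A second subscript selects a token and a third selects a coordinate. For a linear layer that writes activations $a_{t,j}$ into the block's output, the step gradient is $\phi_t=\sum_j\delta_{t,j}\otimes a_{t,j}$ (Kaissis et al., 2026, Proposition 1).

**Wide adapters** A *view* is a family of $C^1$ maps $V_j(h,e)\in\mathbb R^q$ that reveal one coordinate of token $j$ before and after the block. That is, there are $C^1$ functions $\pi_{\rm in},\pi_{\rm out}$ with
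$$\pi_{\rm in}(V_j(h,e))=h_{j,1},\qquad \pi_{\rm out}(V_j(h,e))=F(h,e)_{j,1}.$$
An *adapter* is a $C^1$ map $u:\mathbb R^q\to\mathbb R^d$, shared across tokens and steps. It changes the block to
$$F^u(h,e)_j=F(h,e)_j+u(V_j(h,e)).$$
We write $v_{t,j}=V_j(h_{t-1},e)$ and $\|u\|_{C^1}=\sup|u|+\sup\|Du\|$. Two views are of interest.

- A *tokenwise view* contains the token's input and output states, and possibly other activations. The adapter is a tokenwise MLP, and $F$ can be any $C^1$ transformer block, including one that already ends in such an adapter.
- The *full view* treats the state as one token of dimension $n=Ld$ and takes $V=(h,e)$. Then $F^u=F+u$.

Allowing all $u$ models unlimited width: finite one-hidden-layer networks with a smooth non-polynomial activation are $C^1$-dense on compact sets (Pinkus, 1999).

## 3 The landscape of a shared block

**Variations as sums over steps** We suppress $e$ when unambiguous. In formulas for variations, $D$ differentiates in $h$.

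**Proposition 1.** For the full view, put $\dot h_t=\sum_{s=1}^tJ_{t,s}u(h_{s-1})$. The first two derivatives of $\eta\mapsto R(F+\eta u)$ at zero are
$$R'[u]=\mathbb E\sum_{t\ge1}\delta_t\cdot u(h_{t-1}),\tag{1}$$
$$R''[u]=Q[u]+2\,\mathbb E\sum_{1\le s<t}\delta_t\cdot Du(h_{t-1})J_{t-1,s}u(h_{s-1}),\tag{2}$$
where
$$Q[u]=\mathbb E\Big[\nabla^2\ell(\dot h_\tau,\dot h_\tau)+\sum_{t\ge1}\delta_t\cdot D^2F(h_{t-1})(\dot h_{t-1},\dot h_{t-1})\Big].$$
Moreover, if $\ell$ is convex and $\bar r=0$ almost surely, then $R(F)=R^*$.

*Proof.* The formulas follow from the chain rule. For the last claim, condition the inequality $\ell(f,y)\ge\ell(h_\tau,y)+r\cdot(f-h_\tau)$ on $(x,\tau)$. ∎

**Definition 1.** A block $F$ is a *Lipschitz-local minimum* if $R(F^u)\ge R(F)$ whenever $\|u\|_{C^1}$ is sufficiently small. For the full view, it is *critical* if $R'\equiv0$. A critical block is a *strict saddle* if $R''[u]<0$ for some $u$.

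Both variations are continuous in the $C^1$ norm on a compact set. A negative direction can therefore be chosen from any $C^1$-dense class, such as finite networks.

**No cancellation at local minima** Our first result says that a locally optimal adapter would gain nothing to first order from being told the step, or even the token's entire history.

**Theorem 1.** Let $F$ be a Lipschitz-local minimum for some view. Then, for every $1\le t\le T$ and every continuous $g:(\mathbb R^q)^t\to\mathbb R^d$,
$$\mathbb E\sum_{j=1}^L\delta_{t,j}\cdot g(v_{1,j},\dots,v_{t,j})=0.$$

*Proof.* See Appendix B. ∎

In particular, $\mathbb E\,\phi_t=0$ for each $t$, for the output weights of any adapter on that view. Thus a nonzero mean step gradient for these weights certifies that a checkpoint is not a Lipschitz-local minimum, even if its total gradient is zero.

The proof uses adapters of frequency $\omega$ and amplitude $1/\omega$. Their leading effect on the risk is odd in $\omega$, so it vanishes at a local minimum for all sufficiently faint profiles. Analytic continuation extends this identity to profiles of any size, including one that implements a digital counter.

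**Corollary 1.** For the full view, every Lipschitz-local minimum has $\bar r=0$ almost surely. If $\ell$ is convex, it attains the Bayes risk.

*Proof.* The first view is $x$, so Theorem 1 gives $\mathbb E[\delta_t\mid x]=0$ for all $t\ge1$. We have $\delta_t=\mathbf 1\{\tau=t\}\,r+J_{t+1,t}^\top\delta_{t+1}$, and $J_{t+1,t}$ is a function of $x$. Hence $\mathbb E[\mathbf 1\{\tau=t\}\,r\mid x]=0$ for every $t$, which is $\bar r=0$. Apply Proposition 1. ∎

**Strict saddles** An adapter that is small in $C^1$ need not have small weights. Negative curvature avoids this issue, since it gives descent along one fixed direction. It suffices that the loop transmits some perturbation.

**Definition 2.** A block is *non-collapsing* if $J_{\tau-1,1}$ is not the zero matrix, almost surely on $\{\tau\ge2\}$.

Rank one is enough. Every residual block with $\|DF-I\|<1$ is non-collapsing.

**Theorem 2.** Take the full view and a non-collapsing block $F$. Assume one of the following:

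- (a) the horizon is fixed, or is a function of $e$;
- (b) the states $h_0,\dots,h_{2T}$ are almost surely distinct.

If $F$ is critical, then either $\bar r=0$ almost surely or $F$ is a strict saddle. For convex $\ell$, it is therefore Bayes-optimal or a strict saddle.

*Proof.* See Appendix C. ∎

Case (a) permits fixed points, cycles and merging trajectories. Case (b) permits any distribution of training depths.

**Curvature bounds** For separated trajectories, the same construction has polynomial constants.

**Theorem 3.** Take the full view, a convex loss and a fixed horizon $\tau\ge2$. Let $\Lambda\ge1$ bound the Lipschitz constants in $(h,e)$ of the iterates $F^k$, $k\le\tau$. Let it also bound $|r|$, $\|\nabla^2\ell\|$ and $\|D^2F\|$ along trajectories. Suppose that $h_0,\dots,h_{2\tau-2}$ are almost surely at pairwise distance at least $\gamma\in(0,1]$.

If $R''[u]\ge-\varepsilon\|u\|_{C^1}^2$ for all $u$, with $0<\varepsilon\le1$, then every predictor $f(x)=h_\tau+J_{\tau-1,1}\,g(x)$ with $g\in C^1$ satisfies
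$$R(F)\le\mathbb E\,\ell(f(x),y)+C\,\tau^3\Lambda^5n^2\gamma^{-1}\|g\|_{C^1}\sqrt\varepsilon,$$
where $C$ is an absolute constant.

*Proof.* See Appendix C. ∎

**Gradient flow** Let $\mathcal H$ be a separable Hilbert space of full-view adapters. Assume that its norm controls the suprema of derivatives of orders zero to three, and that it is $C^1$-dense on compact sets. Fix $F_0,\ell\in C^3$ with $\ell$ convex, and train $F_0+w$ over $w\in\mathcal H$.

**Corollary 2.** Start gradient flow from a Gaussian law with full support in $\mathcal H$. Almost surely, if it converges in $\mathcal H$ to a non-collapsing block satisfying (a) or (b), that block attains the Bayes risk.

Suppose in particular that $F_0$ is the identity, $\mathcal H$ is the Gaussian-kernel space, the horizon is fixed, there is no injection and $h_0$ has a density. Then every block $F_0+w$ is non-collapsing, so almost surely any limit is Bayes-optimal.

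*Proof.* See Appendix D. ∎

## 4 Examples

**Cancellation creates bad critical points** Fix $\tau\ge2$. Let $h_0$ be uniform on the unit disc, $y=h_0+b$ with $b\ne0$, and $\ell=\frac12|h-y|^2$. Let $F$ be the rotation $O$ by $2\pi/\tau$.

Every $h_t$ has the same law, and $\delta_t=-O^tb$. Step $t$ contributes $-(O^tb)\cdot\mathbb E\,u(h_0)$ to (1). This sinusoid sums to zero, so $F$ is critical in every direction. Its risk is $|b|^2/2$, whereas the block $h\mapsto h+b/\tau$ has risk zero.

Since $\|DF-I\|\le2\pi/\tau$, the first-order theorem of Bartlett et al. (2018) fails under tying. Theorem 2 shows that second order suffices.

**Collapse creates bad local minima** The next example shows that the norm in Corollary 1 cannot be replaced by a stronger Hölder norm. It also shows that Theorem 2 needs its Jacobian assumption.

**Proposition 2.** Let $\alpha\in(0,1]$ and fix $\tau>2+3/\alpha$. There is a scalar regression problem with a smooth block of risk $1/2$ that is a local minimum in $C^{1,\alpha}$, although another block has risk zero. The same point is not a local minimum of the untied model.

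*Proof.* Choose a smooth $F$ with $F(h)=0$ for $h\le2$ and $F(h)=h-6$ for $h\ge3$. Use the loss $(h-y)^2$. With probability $1/4$ each, take $h_0=y=1$ and $h_0=y=-1$. Otherwise take $y=0$ and $h_0$ uniform on $6(\tau-1)+[-2,2]$. Then $R(F)=1/2$. A block equal to $h$ on $[-1,1]$ and to zero on $[3,\infty)$ has risk zero.

Let $\|u\|_{C^{1,\alpha}}\le\varepsilon\le1/(2\tau)$ and $\sigma=\sup_{[-1,1]}|u'|$. Under $F+u$, the two atoms stay in $[-1,1]$, and their outputs differ by at most $2\sigma^\tau$. They contribute at least $1/2-\sigma^\tau$ to the risk.

For the other examples, the perturbed map $h_0\mapsto h_{\tau-1}$ is increasing with derivative at most $2$, and its image covers $[-1,1]$. They contribute at least $\frac1{16}\int_{-1}^1u^2$.

By Hölder continuity, $u'$ has constant sign and modulus at least $\sigma/2$ on a subinterval of $[-1,1]$ of length $(\sigma/2)^{1/\alpha}$. Hence $\int_{-1}^1u^2\ge\frac1{12}(\sigma/2)^{2+3/\alpha}$, and for small $\varepsilon$,
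$$R(F+u)-R(F)\ge\tfrac1{192}(\sigma/2)^{2+3/\alpha}-\sigma^\tau\ge0.$$

For the untied model, let $\chi$ be smooth, supported in $[-2,2]$ and equal to $h$ on $[-1,1]$. Add $\eta\chi$ at steps $1,\dots,\tau-1$ and $\eta'\chi$ at step $\tau$. The risk changes by $-\eta'\eta^{\tau-1}+O(\eta'^2)$, which is negative for $0<\eta'\ll\eta^{\tau-1}\ll1$. ∎

**Random horizons with repeated states** Theorem 2 can fail when neither (a) nor (b) holds. Take $F(h)=h$ on $\mathbb R$, $h_0=0$ and $\ell=\frac12(h-y)^2$. Let $\tau$ be uniform on $\{1,2,3\}$, with respective labels $-3,3,-1$. Then $\mathbb E[\tau r]=\mathbb E[\binom\tau2r]=0$, so $R'\equiv0$ and $R''=Q\ge0$, although $\bar r\ne0$. Corollary 1 still applies to this example.

## 5 Discussion and future work

The step gradients behind SDI describe how weight tying changes the landscape. Their cancellation produces critical points that an untied model would leave immediately. For a wide, non-collapsing block with the full view and a fixed horizon, these points are strict saddles.

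**Limitations** The results show that a counter provides descent. They do not show that a particular trained model contains one. The descent directions oscillate, so limited width, finite precision or weight decay may exclude them. Bayes optimality requires the full view, and for tokenwise adapters we prove only Theorem 1. We do not prove that training converges. If no $C^1$ block attains the Bayes risk of a convex loss, Corollary 1 says that the full-view problem has no Lipschitz-local minimum at all.

**Future Work** It remains open which step cancellations tokenwise adapters can resolve at second order. A polynomial curvature bound without separation would cover models whose states approach fixed points.

## Impact Statement

This work is theoretical. Its constructions show that very small changes to a latent state can carry information between steps, which is relevant to audits that inspect those states at coarse resolution.

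## A Extended Related Work

**Optimisation with tied weights** Earlier global guarantees cover linear dynamical systems (Hardt et al., 2018), looped linear attention (Gatmiry et al., 2024) and overparameterised recurrent networks near initialisation on finite samples (Allen-Zhu et al., 2019). Gong et al. (2025) study the learning dynamics of looped models, and Labovich (2026) studies their fixed points. Xiong et al. (2026) compare tied and untied training empirically. We know of no earlier global optimality theorem for general nonlinear shared blocks and arbitrary compactly supported data.

**Wide networks** Unused neurons are a familiar way to exclude bad minima (Haeffele and Vidal, 2017). Liang et al. (2018) combine an added neuron with derivatives of all orders. Corollary 2 is conditional on convergence, as is the theorem of Chizat and Bach (2018). Its proof adapts the saddle-avoidance strategy of Lee et al. (2016).

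**Oscillations and hidden signals** Lemma 1 below is a two-scale limit of the kind used in homogenisation. Lemma 3 is an analogue of Goh's (1966) condition in optimal control, with oscillations in the state in place of time. Duchamp and Stuetzle (1996) found a related instability: principal curves are saddles of the reconstruction error. Storage in the digits of a recurrent state appears in Siegelmann and Sontag (1995), and Chu et al. (2017) observed composed networks learning to communicate through faint high-frequency signals.

## B Proof of Theorem 1

### B.1 Oscillating adapters

Let $\mathbb T=\mathbb R/\mathbb Z$. A *profile* is a continuous, compactly supported map $\Pi:\mathbb R^q\times\mathbb T^2\to\mathbb R^d$. For $\omega\ne0$ and $\theta\in\mathbb T$, set
$$u_{\omega,\theta}(v)=\omega^{-1}\,\Pi\big(v,\ \omega\pi_{\rm in}(v)+\theta,\ \omega\pi_{\rm out}(v)+\theta\big).$$
Given an example and phases $p=(p_{t,j})\in\mathbb T^{(T+1)L}$, define $\xi_0=0$ and
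$$\xi_{t,j}=(J_{t,t-1}\xi_{t-1})_j+\Pi(v_{t,j},a_{t,j},b_{t,j}),\tag{3}$$
where the *input and output phases* are
$$a_{t,j}=p_{t-1,j}+\xi_{t-1,j,1},\qquad b_{t,j}=p_{t,j}+(J_{t,t-1}\xi_{t-1})_{j,1}.$$
Writing $\Pi_{t,j}$ for the last term in (3), we have
$$a_{t+1,j}=b_{t,j}+(\Pi_{t,j})_1\pmod 1,\qquad r\cdot\xi_\tau=\sum_{t\ge1}\sum_j\delta_{t,j}\cdot\Pi_{t,j}.\tag{4}$$

**Lemma 1.** There are laws $m_x$ for $p$, independent of $\Pi$ and with uniform one-dimensional marginals, with the following property. Let $\theta$ be uniform. Independently, let $\omega$ be uniform on either $[N,2N]$ or $[-2N,-N]$. In both cases,
$$\lim_{N\to\infty}\mathbb E_{\omega,\theta}\Big[\omega\big(R(F^{u_{\omega,\theta}})-R(F)\big)\Big]=\Phi(\Pi):=\mathbb E\int r\cdot\xi_\tau\,dm_x(p).$$

*Proof.* Let $h'_t$ be the perturbed states and put $p_{t,j}=\omega h_{t,j,1}+\theta$. We claim that $\omega(h'_t-h_t)=\xi_t+o(1)$ as $|\omega|\to\infty$, uniformly in the example and $\theta$.

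Suppose this holds at $t-1$. Since $\xi_{t-1}$ is bounded and $DF$ is uniformly continuous on compact sets,
$$\omega\big(F(h'_{t-1})-F(h_{t-1})\big)=J_{t,t-1}\xi_{t-1}+o(1).$$
The three arguments passed to $\Pi$ are therefore within $o(1)$ of those in (3). Uniform continuity of $\Pi$ completes the induction. Consequently, $\omega(\ell(h'_\tau,y)-\ell(h_\tau,y))=r\cdot\xi_\tau+o(1)$ uniformly.

For fixed $x$, the Fourier coefficient of the law of $p$ at an integer array $(k_{t,j})$ tends to
$$\mathbf 1\Big\{\sum k_{t,j}=0,\ \ \sum k_{t,j}h_{t,j,1}=0\Big\}$$
for either sign of $\omega$. The two laws thus have a common weak limit $m_x$, whose marginals are uniform. As $\xi_\tau$ is bounded and continuous in $p$, dominated convergence finishes the proof. ∎

**Lemma 2.** At a Lipschitz-local minimum, $\Phi(\Pi)=0$ for every profile.

*Proof.* First let $\Pi$ be a trigonometric polynomial in its two phases, with compactly supported $C^1$ coefficients in $v$. The norms $\|u_{\omega,\theta}\|_{C^1}$ are bounded uniformly over $|\omega|\ge1$ and $\theta$.

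For small real $\eta$, the adapters associated with $\eta\Pi$ therefore cannot decrease the risk. Positive frequencies in Lemma 1 give $\Phi(\eta\Pi)\ge0$, and negative frequencies give $\Phi(\eta\Pi)\le0$.

In (3), the views and Jacobians belong to the unperturbed trajectory. With $\eta\Pi$ in place of $\Pi$, the vector $\xi_\tau$ is thus an entire function of $\eta$. It is bounded on compact subsets of $\mathbb C$, uniformly in the example and $p$. Hence $\eta\mapsto\Phi(\eta\Pi)$ is entire. It vanishes on an interval, so it vanishes at $\eta=1$.

Every profile is a uniform limit of such polynomials. Induction in (3), using uniform continuity of the limiting profile, shows that $\xi_\tau$ converges uniformly along the approximation. ∎

### B.2 The counter

Cover the bounded set of views by finitely many cubes of a fine grid. Translate the grid so that the views almost surely avoid its boundaries. Each token then produces a *word*, namely the sequence of cubes containing its views.

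By uniform continuity of $g$ and linearity, it suffices to show that
$$S:=\mathbb E\sum_j\delta_{t,j,i}\,\mathbf 1\{\text{the first $t$ views of token $j$ spell }w^*\}=0$$
for each coordinate $i$ and word $w^*$ of length $t$.

Assign distinct *marks* $\mu(w)\in[0,1)$ to the nonempty words of length at most $T$. For small $\varepsilon>0$, choose the following continuous functions.

- For each cube $c$, let $\chi_c\in[0,1]$ be supported inside $c$ and equal to one at distance at least $\varepsilon$ from its complement.
- For $1\le|w|<T$, let $\lambda_w:\mathbb T\to[0,1]$ equal one at $\mu(w)$ and be supported within $\varepsilon$ of it. The supports are disjoint. For the empty word, set $\lambda_\varnothing=1-\sum_{w\ne\varnothing}\lambda_w$.
- Draw independent uniform *cuts* $\kappa_1,\dots,\kappa_T\in\mathbb T$. Choose $\rho_s:\mathbb T\to[-2,2]$ with $b+\rho_s(b)=0\pmod1$ whenever $b$ is at least $\varepsilon$ from $\kappa_s$. For this, lift $-b$ along that arc and interpolate linearly across the gap.

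With $\mathbf e_i$ the standard basis and $K$ a positive integer, define
$$\Pi(v,a,b)=\sum_{|w|<T}\sum_c\lambda_w(a)\chi_c(v)\Big[\big(\rho_{|w|+1}(b)+\mu(wc)\big)\mathbf e_1+K\,\mathbf 1\{wc=w^*\}\,\mathbf e_i\Big].$$
Then $|\Pi|\le K+3$. Call a run of (3) *good* if:

1. no initial phase $p_{0,j}$ is within $\varepsilon$ of a mark;
2. no view is within $\varepsilon$ of a cube boundary;
3. no $b_{s,j}$ is within $\varepsilon$ of $\kappa_s$.

On a good run, the first step reads the empty word. By (4) and induction, the input phase after step $s$ is exactly the mark of the token's word of length $s$. The integer $K$ does not affect this phase. Hence
$$\Big|\Pi_{s,j}-K\,\mathbf 1\{s=t\text{ and token $j$ spells }w^*\}\,\mathbf e_i\Big|\le3.$$

The first two conditions fail with probability $o(1)$ as $\varepsilon\to0$. If no failure has occurred before step $s$, only $\rho_1,\dots,\rho_{s-1}$ have been used. That event, and the phases $b_{s,j}$ on it, are determined without $\kappa_s$. A first failure at step $s$ therefore has probability at most $2\varepsilon L$. Thus a run is good with probability $1-o(1)$, uniformly in $K$.

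Apply Lemma 2 for every choice of cuts, average, and use (4). Since the $\delta_s$ are bounded,
$$K|S|\le C'+C'(K+3)\,o(1),$$
with $C'$ independent of $K$ and $\varepsilon$. Divide by $K$, then let $K\to\infty$ and $\varepsilon\to0$. This gives $S=0$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Writing a signal and reading it $k$ steps later

**Lemma 3.** Suppose that $R''[u]\ge0$ for all $u$. For every $k\ge1$, matrix $A\in\mathbb R^{n\times n}$ and bounded Borel vector field $g(h,e)$,
$$\begin{aligned}&\mathbb E\sum_{1\le s<t\le\tau}\mathbf 1\{h_{t-1}=h_{s-1+k}\}\ \delta_t\cdot AJ_{t-1,s}\,g(h_{s-1})\\&\quad=\mathbb E\sum_{1\le s<t\le\tau}\mathbf 1\{h_{t-1+k}=h_{s-1}\}\ \big(\delta_t\cdot g(h_{t-1})\big)\operatorname{tr}(J_{t-1+k,s}A).\end{aligned}\tag{5}$$

*Proof.* First let $g$ be $C^1$. Draw $\zeta\sim\mathcal N(0,I_n)$ and an independent uniform $\theta\in[0,2\pi]$, and set
$$u(h)=g(h)\cos\big(\omega\zeta\cdot F^k(h)+\theta\big)+A\zeta\,\sin(\omega\zeta\cdot h+\theta).\tag{6}$$
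In (2), both $Q[u]$ and the terms containing $Dg$ have expectations bounded independently of $\omega$.

For a pair $s<t$, write $a=s-1$, $b=t-1$, $J=J_{b,s}$ and $J'=J_{b+k,s}$. After averaging over $\theta$, the remaining contribution of this pair is $\omega$ times
$$\begin{aligned}&(\delta_t\cdot A\zeta)\,(\zeta\cdot Jg(h_a))\cos\big(\omega\zeta\cdot(h_b-h_{a+k})\big)\\&-(\delta_t\cdot g(h_b))\,(\zeta\cdot J'A\zeta)\cos\big(\omega\zeta\cdot(h_{b+k}-h_a)\big)\\&-(\delta_t\cdot g(h_b))\,(\zeta\cdot J'g(h_a))\sin\big(\omega\zeta\cdot(h_{b+k}-h_{a+k})\big)\\&+(\delta_t\cdot A\zeta)\,(\zeta\cdot JA\zeta)\sin\big(\omega\zeta\cdot(h_a-h_b)\big).\end{aligned}\tag{7}$$
For any polynomial $\mathsf p$ and vector $z$,
$$\mathbb E\big[\mathsf p(\zeta)e^{i\omega\zeta\cdot z}\big]=e^{-\omega^2|z|^2/2}\,\mathbb E\,\mathsf p(\zeta+i\omega z).\tag{8}$$
Each term of (7) thus has a bounded Gaussian mean, which tends to zero unless its two states coincide. When they coincide, the sines vanish and the cosines equal one.

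By dominated convergence and $\mathbb E\zeta\zeta^\top=I$, the limit of $\omega^{-1}\mathbb E R''[u]$ as $\omega\to+\infty$ is the left side of (5) minus the right side. It is nonnegative, and replacing $g$ by $-g$ gives equality.

Finally, approximate a bounded Borel $g$ by uniformly bounded smooth fields, almost everywhere under the laws of the $(h_t,e)$, $t\le T$. ∎

### C.2 Proof of Theorem 2

Assume $R'\equiv0$ and $R''\ge0$. By the same approximation, $R'[g]=0$ for all bounded Borel $g$. Everything in (1) and (5) except $r$ is a function of $(x,\tau)$. We therefore replace $r$ by $\bar r$ throughout, including in $\delta_t$. Examples with $\bar r=0$ drop out of both identities.

**Case (b).** Suppose that $t^*$ is the largest horizon on which $\bar r\ne0$ with positive probability. If $t^*=1$, this contradicts $R'\equiv0$. Otherwise take $k=t^*-1$ in (5). Only the pair $(1,t^*)$ on the left survives, so
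$$\mathbb E\big[\mathbf 1\{\tau=t^*\}\,\bar r\cdot AJ_{t^*-1,1}\,g(x)\big]=0$$
for all $A,g$. Hence $\bar r\otimes J_{t^*-1,1}=0$ almost surely on $\{\tau=t^*\}$. This contradicts non-collapse.

**Case (a).** By restricting $g$ to Borel sets of injections, we may assume that $\tau$ is constant. The case $\tau=1$ follows from (1), so let $\tau\ge2$.

Define the *height* $H(h,e)$ as the least $i\ge0$ for which $F^i(h)$ is periodic, and as $\infty$ if there is none. A finite positive height decreases by one at each step. We treat initial states in decreasing order of height.

*Step 1: height at least $\tau$.* Take $k=\tau-1$ and $g$ supported on $\{H\ge\tau\}$. The right side of (5) vanishes, since its indicator forces $h_{t-1}$ to be periodic. On the left, $h_{s-1+k}$ is not periodic, so the indicator forces $t=s+k$. Only $(s,t)=(1,\tau)$ remains. As in case (b), $\bar r=0$ on $\{H(x)\ge\tau\}$.

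*Step 2: height $i$, for $i=\tau-1,\dots,1$.* Suppose that $\bar r=0$ on $\{H(x)>i\}$, and take $g$ supported on $\{H=i\}$. The remaining examples meet this set only at time zero. For almost every $x$ of height $i$, (1) and (5) give
$$\delta_1=0,\qquad\sum_{\substack{2\le t\le\tau\\h_{t-1}=h_k}}\delta_t\otimes J_{t-1,1}=0\quad(k\ge1).\tag{9}$$

First, $\delta_i=0$. This is immediate for $i=1$. For $i\ge2$, the state $h_{i-1}$ is not periodic, so $k=i-1$ gives $\delta_i\otimes J_{i-1,1}=0$. The matrix $J_{i-1,1}$ is nonzero because it is a factor of $J_{\tau-1,1}$.

Let $P$ be the period of $h_i$ and put $M=DF^P(h_\tau)$. For large $a$, the product $M^a$ has $J_{\tau,i}$ as a left factor. Since $\delta_i=0$, we obtain $(M^\top)^a\bar r=0$. The nonzero vectors among $\bar r,M^\top\bar r,(M^\top)^2\bar r,\dots$ are therefore linearly independent.

Now take $k=\tau-1$ in (9). Its terms have $t=\tau-aP$ and $\delta_t=(M^\top)^a\bar r$, and they include $a=0$. If $\bar r\ne0$, independence forces $J_{\tau-1,1}=0$. Hence $\bar r=0$ at height $i$.

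*Step 3: periodic initial states.* Fix a minimal period $P$, and let $\nu$ be the law of $x$ restricted to points of that period. The sum $m$ of its first $P$ pushforwards under $(h,e)\mapsto(F(h,e),e)$ is invariant and dominates $\nu$. Absorb $d\nu/dm$ into $\bar r$.

In each term of (1) and (5), use invariance to make the argument of $g$ the integration variable. Since $g$ is arbitrary, both identities hold on almost every cycle, with expectation replaced by the sum over its $P$ starting points.

Fix such a cycle. For $0\le t\le\tau$, let $\Delta_t(z)$ be the vector $\delta_t$ of the unique trajectory that is at $z$ at time $t$. Then
$$\Delta_{t-1}=\mathcal J\Delta_t,\qquad(\mathcal J\Delta)(z)=DF(z)^\top\Delta(F(z)).$$
Criticality says that $\sum_{t=1}^\tau\Delta_t=0$. Applying $\mathcal J-I$ gives $\Delta_0=\Delta_\tau$, so $\mathcal J^\tau$ fixes every $\Delta_t$.

Suppose that $\Delta_\tau(z)\ne0$, and put $M=DF^P(z)$. At $z$, the operator $\mathcal J^P$ acts as $M^\top$. All $\Delta_t(z)$ thus lie in $\ker((M^\top)^\tau-I)$, on which $M^\top$ is diagonalisable over $\mathbb C$ with eigenvalues of modulus one.

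Let $c\ne0$ be an eigencomponent of $\Delta_\tau(z)$, with eigenvalue $\lambda$. Extending the dot product bilinearly, choose $b$ in the generalised $\lambda$-eigenspace of $M$ with $c\cdot b=1$. This $b$ annihilates the other eigenspaces of $M^\top$. The scalars $\beta_t=\Delta_t(z)\cdot b$ therefore satisfy
$$\beta_0=\beta_\tau=1,\qquad\sum_{t=1}^\tau\beta_t=0,\qquad\beta_{t-P}=\lambda\beta_t\quad(P\le t\le\tau).$$

Apply (5) with $k=1$ and $A=DF(z)\,bc^\top$. Let $g$ equal $b$ at the predecessor of $z$ and zero elsewhere on the cycle. Complex choices are allowed by bilinearity.

On the left, $h_s=h_{t-1}=z$, so $t-1=s+aP$ and the summand is $\lambda^a\beta_{t-1}$. On the right, $h_{s-1}=h_t=z$, so $t=s-1+aP$ with $aP\ge2$, and the summand is $\lambda^a\beta_t$. Thus
$$\sum_{a\ge0}\ \sum_{t=aP+1}^{\tau-1}\lambda^a\beta_t=\sum_{a:\,aP\ge2}\ \sum_{t=aP}^{\tau}\lambda^a\beta_t.\tag{10}$$

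Subtract the left side from the right, one value of $a$ at a time, using $\lambda^a\beta_{aP}=1$:

- $a=0$ contributes $-\sum_{t=1}^{\tau-1}\beta_t=1$;
- $aP=1$ contributes $-\lambda\sum_{t=2}^{\tau-1}\beta_t=1+\lambda$;
- $2\le aP<\tau$ contributes $\lambda^a(\beta_{aP}+\beta_\tau)=1+\lambda^a$;
- $aP=\tau$ contributes $1$, and larger values contribute nothing.

Since $|\lambda|=1$, the total has real part at least one. This contradicts (10). Hence $\Delta_\tau=0$, so $\bar r=0$ on periodic initial states as well. ∎

### C.3 Proof of Theorem 3

By convexity, $R(F)-\mathbb E\,\ell(f,y)\le-\mathbb E[r\cdot J_{\tau-1,1}g(x)]$. The right side is linear in $g$, so it suffices to bound it for $\|g\|_{C^1}=1$.

Use (6) with $A=I$, $k=\tau-1$ and $\omega=\varepsilon^{-1/2}$. Then $\mathbb E\sup|u|^2\le4n$ and $\mathbb E\|u\|_{C^1}^2\le C\omega^2\Lambda^2n^2$. Since $|\delta_t|\le\Lambda^2$ and $|\dot h_t|\le\tau\Lambda\sup|u|$, the term $Q[u]$ and the terms containing $Dg$ contribute at most $C\tau^3\Lambda^5n$ in expectation.

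The first line of (7) for $(s,t)=(1,\tau)$ contributes $\omega\,\mathbb E[r\cdot J_{\tau-1,1}g(x)]$. Every other term involves a difference $z$ of states with distinct indices at most $2\tau-2$, so $|z|\ge\gamma$. Its polynomial factor is bounded by $\Lambda^4(1+|\zeta|)^3$, also for complex $\zeta$. By (8), it contributes at most
$$\omega\Lambda^4e^{-\omega^2|z|^2/2}\,\mathbb E(1+|\zeta|+\omega|z|)^3\le C\Lambda^4n^{3/2}/\gamma.$$
There are at most $2\tau^2$ such terms. The curvature hypothesis now gives
$$-C\Lambda^2n^2\le\mathbb E R''[u]\le\omega\,\mathbb E[r\cdot J_{\tau-1,1}g(x)]+C\tau^3\Lambda^5n^2/\gamma.$$
Dividing by $\omega$ proves the claim. ∎

## D Proof of Corollary 2

The risk is $C^2$ on $\mathcal H$. A limit of gradient flow is critical in $\mathcal H$, and hence critical in the sense of Definition 1 by density. By Theorem 2 and density again, it suffices to show that the flow almost surely does not converge to a point whose Hessian $G$ on $\mathcal H$ has a negative direction.

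The form (2) is continuous in $C^1$ on a compact set, and $\mathcal H$ maps compactly into that space. Thus $G$ is compact. Let $-a<0$ be its least eigenvalue. Split $z=z_-+z_+$ into that eigenspace and its orthogonal complement, on which $G\ge-b$ for some $0\le b<a$. Put $\mathsf q(z)=\|z_-\|^2-\|z_+\|^2$.

Choose a closed ball $B$ around the saddle on which the Hessian is within $(a-b)/2$ of $G$. The difference $z$ of two trajectories in $B$ satisfies
$$\tfrac{d}{dt}\mathsf q(z)\ge2a\|z_-\|^2-2b\|z_+\|^2-(a-b)\|z\|^2=(a+b)\,\mathsf q(z).$$
Let $S_B$ be the closed set of points whose forward trajectories stay in $B$. Boundedness forces $\mathsf q(w-w')\le0$ for all $w,w'\in S_B$.

For an integer $k\ge0$, the time-$k$ flow map $\Psi_k$ is $C^1$ with invertible derivative on its open domain. The Cameron–Martin space of the initial law is dense. At each $w_0$ in the domain, it therefore contains a vector $v$ with $\mathsf q(D\Psi_k(w_0)v)>0$.

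In a small ball around $w_0$, every line parallel to $v$ meets $\Psi_k^{-1}(S_B)$ at most once. A Gaussian law has atomless conditional laws along Cameron–Martin lines, so this part of $\Psi_k^{-1}(S_B)$ is null. By separability, all of $\Psi_k^{-1}(S_B)$ is null.

The interiors of countably many balls $B$ cover the strict saddles. Every trajectory converging to a strict saddle starts in one of the corresponding sets $\Psi_k^{-1}(S_B)$. This proves the first claim.

For the second, the Gaussian-kernel norm controls all derivatives. The space contains every polynomial times a fixed Gaussian, so it is $C^1$-dense on compact sets. Its elements are real-analytic and vanish at infinity together with their derivatives. For $\tau\ge2$, the map $h_0\mapsto J_{\tau-1,1}$ is therefore real-analytic and tends to $I$ at infinity. Its zero set has Lebesgue measure zero, so the block is non-collapsing whenever $h_0$ has a density. ∎
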